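\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\renewcommand{\O}{{\mathcal O}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Sharp thresholds for self-tuning Lipschitz learning]{Sharp thresholds for the consistency of Lipschitz learning with self-tuning weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Calder found the continuum limit of Lipschitz learning with self-tuning weights and finitely many labels, assuming that the degrees approximate the density uniformly to order $o(h)$, where $h$ is the bandwidth. We study how far this hypothesis can be relaxed, on the torus of dimension $d\geq2$ and for data with covering radius $o(h)$. If the degrees are bounded above and below, it is enough that the weights be too small in $o(h^{-d})$, and too large in $o(h^{-1})$, of the cubes at scale $h$. For a positive self-tuning exponent $\alpha$ the second count is optimal, and beyond it only the maximum principle survives. Starting from $n$ points whose degrees converge uniformly to a positive continuous function, a budget of $m\gg nh^{d-1}$ extra unlabeled points can produce as the limit any continuous extension of the labels that obeys the maximum principle. For such data and every $\alpha\neq0$ we find the exact order of the number of inserted points needed to destroy consistency. For $\alpha>0$ the worst limiting error is of order $\min\{1,m/(nh^{d-1})\}$.
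\end{abstract}

\maketitle

\section{Introduction}

Semi-supervised learning is useful when unlabeled data can be collected in bulk and labels cannot. Data collected in bulk is seldom inspected, and it need not be an independent sample. It is therefore important to know which features of the unlabeled data an algorithm responds to. Ideally it responds to the overall distribution and ignores any small part of the sample.

In the graph-based setting we have vertices $\X$, weights $w(x,y)\geq0$, and labels $g:\O\to\R$ on a set $\O\subset\X$. Laplacian regularization degenerates when $\O$ is fixed and $\X$ grows \cite{NSZ,ElA}. One remedy is \emph{Lipschitz learning} \cite{KRSS}, which selects the lexicographically minimal solution of
\begin{equation}\label{eq:lip}
\min_{u:\X\to\R}\ \max_{x,y\in\X}w(x,y)|u(x)-u(y)|\quad\text{subject to }u=g\text{ on }\O.
\end{equation}
Calder \cite{Cal} showed that, for kernel weights of bandwidth $h$, the continuum limit is $\infty$-harmonic whatever the distribution of the data. He then multiplied each weight by the degrees of its endpoints raised to a power $\alpha$. For these \emph{self-tuning} weights he obtained the limit equation
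\begin{equation}\label{eq:pde}
\Delta_\infty u+2\alpha\nabla\log f\cdot\nabla u=0,
\end{equation}
where $f$ is proportional to the density. The theorem is unusual in requiring no independence. Apart from smoothness of $f$ and of the kernel, its hypotheses are
\begin{equation}\label{eq:calder}
r_n^2/h^3\to0\qquad\text{and}\qquad R_n/h\to0,
\end{equation}
where $r_n$ is the covering radius of the data and $R_n$ is the largest difference between a normalized degree and $f$.

Later work has concentrated on the first hypothesis, with $\alpha=0$. Roith and Bungert \cite{RB} proved $\Gamma$-convergence when $r_n/h\to0$, a scaling that appears for unweighted graphs in Le Gruyer \cite{LeG}. Bungert, Calder and Roith obtained uniform convergence rates under this scaling \cite{BCR1}, and at the connectivity scale for uniform random samples \cite{BCR2}. Their method reduces the problem to the convergence of graph distances, and it suggests that $R_n\to0$ should suffice when $\alpha\neq0$. This still asks for every degree to be nearly correct.

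In this paper we determine how many degrees may be wrong, and what can happen when more are. The two directions of error behave very differently. Weights that are too small, by a bounded factor, are harmless on any set of vanishing volume. Weights that are too large already matter on the $h$-neighborhood of a curve. Theorem \ref{thm:main} bounds the limiting error linearly by a one-dimensional measure of the excess. Theorem \ref{thm:limits} shows, for $\alpha>0$, that slightly more than $nh^{d-1}$ extra points can replace the solution of \eqref{eq:pde} by any continuous extension of the labels compatible with the maximum principle. Theorem \ref{thm:threshold} gives matching upper and lower bounds on the number of points that can be inserted safely, for every $\alpha\neq0$.

Sensitivity to corrupted data has been considered for related methods. Thorpe and Wang \cite{TW} certify Laplace learning against small displacements of the points. Calder and Ettehad \cite{CE} point out that a few spurious edges can ruin graph distances. In our setting no edge can be inserted directly, and all edges join points at most $2h$ apart. Carlini \cite{Car} showed experimentally that a path of unlabeled examples can mislead semi-supervised neural networks, and our constructions for $\alpha>0$ also place points along paths. The use of thin, fast channels to alter a limiting metric is familiar from homogenization \cite{AB,BBF}. To our knowledge, the thresholds, the linear error bound and the description of all continuous limits are new.

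\section{Main results}\label{sec:main}

We use the model of \cite{Cal} on the flat torus $\T^d$, with $d\geq2$. Fix a finite set $\O\subset\T^d$, a nonconstant $g:\O\to\R$, a continuous $f:\T^d\to(0,\infty)$ and $\alpha\in\R$. Fix also a continuous $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi\geq1$ on $[0,1]$ and $\Phi=0$ on $[2,\infty)$. Constants $C,c>0$ depend only on these data, and $o(1)$ terms are uniform over the vertices as $n\to\infty$.

Let $h=h_n\to0$ and let $\X_n\supset\O$ be finite subsets of $\T^d$. Throughout, we assume
\begin{equation}\label{eq:r}
r_n:=\sup_{x\in\T^d}\dist(x,\X_n)=o(h).
\end{equation}
The kernel, degrees and weights are
\[
\sigma_n(x,y)=\Phi\Big(\frac{|x-y|}{h}\Big),\quad d_n(x)=\frac1{nh^d}\sum_{y\in\X_n}\sigma_n(x,y),\quad w_n(x,y)=d_n(x)^\alpha d_n(y)^\alpha\sigma_n(x,y).
\]
The learned function $u_n$ is the solution of
\begin{equation}\label{eq:graph}
\max_{y}w_n(x,y)(u_n(y)-u_n(x))+\min_{y}w_n(x,y)(u_n(y)-u_n(x))=0\quad\text{for }x\in\X_n\setminus\O,
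\end{equation}
with $u_n=g$ on $\O$. We write $\|v\|_n=\max_{\X_n}|v|$.

To describe the limit, set
\[
\nu=f^{-2\alpha},\qquad D(x,y)=\inf_{\gamma:x\to y}\int_\gamma\nu\,ds,\qquad \Lambda=\max_{o\neq o'\in\O}\frac{|g(o)-g(o')|}{D(o,o')}.
\]
Let $u$ be the absolutely minimal Lipschitz extension of $g$ in the length space $(\T^d,D)$. It exists, is unique, is $\Lambda$-Lipschitz, and obeys comparison with cones \cite{PSSW,CDP}. We need the last property in the following form: for $v=\pm u$,
\begin{equation}\label{eq:cones}
v(y)-v(x)\leq\frac{D(x,y)}{R}\max_{D(x,z)\leq R}(v(z)-v(x))\quad\text{if }D(x,y)\leq R<D(x,\O).
\end{equation}
For $f\in C^2$, $u$ is the viscosity solution of \eqref{eq:pde} found in \cite{Cal}, as one sees by applying both that result and Theorem \ref{thm:main} to a dense enough independent sample.

Partition $\T^d$ into cubes of side $1/\lceil2\sqrt d/h\rceil$, so that each has diameter at most $h/2$. The letter $Q$ always denotes one of these cubes. Define
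\[
\xi_n(x)=2\alpha\log\frac{d_n(x)}{f(x)},\qquad e^\pm_Q=\max_{x\in\X_n\cap Q}(\pm\xi_n(x))_+.
\]
Thus $e_Q^+$ measures by how much the weights in $Q$ are too large, and $e_Q^-$ by how much they are too small. The total excess is
\begin{equation}\label{eq:B}
B=\lim_{\eta\to0^+}\limsup_{n\to\infty}\ h\sum_Q(e_Q^+-\eta)_+ .
\end{equation}
Note that the factor in front of the sum is $h$, not $h^d$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:r}, and suppose that for every $\eta>0$
\begin{equation}\label{eq:slow}
\lim_{n\to\infty}\ \sup_{x\in\T^d}\ \sum_{Q:\,e_Q^->\eta}\frac{h^d\exp(e_Q^-)}{(h+\dist(x,Q))^{d-1}}=0.
\end{equation}
Then
\begin{equation}\label{eq:linear}
\limsup_{n\to\infty}\|u_n-u\|_n\leq5\Lambda\|\nu\|_\infty B.
\end{equation}
In particular, $\|u_n-u\|_n\to0$ whenever \eqref{eq:r} holds, the degrees stay between two positive constants, and for every $\eta>0$
\begin{equation}\label{eq:counts}
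\#\{Q:e_Q^->\eta\}=o(h^{-d})\qquad\text{and}\qquad\#\{Q:e_Q^+>\eta\}=o(h^{-1}).
\end{equation}
\end{theorem}

Our lower bounds come from inserting unlabeled points into good data. We call $\X_n^0=X_n\cup\O$, with $|X_n|=n$, \emph{regular} if it satisfies \eqref{eq:r} and its degrees $d_n^0$ satisfy
\[
R_n:=\max_{\X_n^0}|d_n^0-f|\to0.
\]
Data satisfying \eqref{eq:calder} are regular. Given a finite set $Z_n$, we put $\X_n=\X_n^0\cup Z_n$ and compute $d_n$, $w_n$ and $u_n$ from $\X_n$. Keeping the normalization $1/(nh^d)$ has no effect on $u_n$.

Let $\M$ be the set of $v\in C(\T^d)$ such that $v=g$ on $\O$ and, for every $t$, each connected component of $\{v>t\}$ and of $\{v<t\}$ meets $\O$. These are the continuous extensions of $g$ that obey the maximum and minimum principles away from the labels.

\begin{theorem}\label{thm:limits}
Let $\alpha>0$ and let $\X_n^0$ be regular.
\begin{enumerate}
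\item[(i)] For every $v\in\M$ and $\eta>0$ there are sets $Z_n$ with $|Z_n|=O(nh^{d-1})$ such that $\limsup\|u_n-v\|_n\leq\eta$. The degrees stay between two positive constants and are changed in only $O(h^{-1})$ cubes. These constants, and those implied by $O(\cdot)$, depend on $v$ and $\eta$.
\item[(ii)] Let $m_n/(nh^{d-1})\to\infty$ and $v\in C(\T^d)$. There are sets $Z_n$ with $|Z_n|\leq m_n$ and $\|u_n-v\|_n\to0$ if and only if $v\in\M$.
\item[(iii)] For the same $m_n$ and every measurable $v:\T^d\to[\min g,\max g]$, there are sets $Z_n$ with $|Z_n|\leq m_n$ such that the nearest neighbor extension of $u_n$ converges to $v$ in $L^1(\T^d)$.
\end{enumerate}
\end{theorem}

Our last result concerns the worst error that $m$ inserted points can cause,
\[
E_n(m)=\sup_{|Z_n|\leq m}\|u_n-u\|_n.
\]

\begin{theorem}\label{thm:threshold}
Let $\alpha\neq0$ and let $\X_n^0$ be regular. Then $E_n(m_n)\to0$ if and only if $m_n/b_n\to0$, where
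\[
b_n=\begin{cases}
nh^{d-1},&\text{if }\alpha>0,\\
n,&\text{if }-\frac1{2d}<\alpha<0,\\
n\,(\log\frac1h)^{1-d},&\text{if }\alpha=-\frac1{2d},\\
nh^{d-1/(2|\alpha|)},&\text{if }\alpha<-\frac1{2d}.
\end{cases}
\]
Moreover, if $\alpha>0$ and $m_n/b_n\to\beta\in[0,\infty]$, then
\begin{equation}\label{eq:bias}
c\min\{\beta,1\}\leq\liminf_{n\to\infty}E_n(m_n)\leq\limsup_{n\to\infty}E_n(m_n)\leq C\min\{\beta,1\}.
\end{equation}
\end{theorem}

\begin{remark}
Let $\alpha>0$. By Theorem \ref{thm:limits}(i), the count $o(h^{-1})$ in \eqref{eq:counts} cannot be replaced by $O(h^{-1})$. The proof of \eqref{eq:bias} shows that \eqref{eq:linear} has the right order as $B\to0$. Furthermore, the examples in Theorem \ref{thm:limits}(i) satisfy
\[
\Big(\frac1n\sum_{x\in\X_n}|d_n(x)-f(x)|^p\Big)^{1/p}\leq R_n+O(h^{(d-1)/p})\qquad(1\leq p<\infty),
\]
and inserting points can only decrease $r_n$. So the theorem of \cite{Cal} becomes false if the maximum in $R_n$ is replaced by an $\ell^p$ average with $p<d-1$, even if both rates in \eqref{eq:calder} are kept.
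\end{remark}

\begin{remark}
When $\alpha=0$ we have $\xi_n=0$, and no number of inserted points affects the limit. The contrast with $\alpha>0$ is strongest on sparse graphs. An independent sample from a positive continuous density is regular almost surely if $nh^d/\log n\to\infty$, so we may take $h=n^{-1/d+o(1)}$. Then $n^{1/d+o(1)}$ unlabeled points suffice to impose any prescribed binary classification on all but a vanishing fraction of the torus, without touching a label.
\end{remark}

\subsection{Outline}
Section \ref{sec:stab} contains two stability estimates for the graph $\infty$-Laplace equation. Section \ref{sec:dist} compares graph distances with $D$, and shows that the excess weights act like a bounded number of shortcuts. The three theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:conc} lists some remaining questions.

\section{Stability on a graph}\label{sec:stab}

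A \emph{network} is a finite connected graph whose vertex set contains $\O$, with edge lengths $\ell>0$. Let $\rho$ be its path metric. Its \emph{mesh} is the largest value of $\rho(x,y)$ over edges $xy$. Its \emph{solution} $v$ solves \eqref{eq:graph} with weights $1/\ell$, and the \emph{slope} of $v$ from $x$ to a neighbor $y$ is $(v(y)-v(x))/\ell(x,y)$.

We use the following facts from \cite[Section 3]{KRSS}. The solution exists and is unique. Its largest slope is minimal among all extensions of $g$, and equals the Lipschitz constant of $g$ with respect to $\rho$. It is the limit as $p\to\infty$ of the extensions minimizing $\sum_{xy}\ell(x,y)^{-p}|v(x)-v(y)|^p$.

Suppose an edge into $y$ has slope $s>0$. If $y\notin\O$, the equation provides an edge out of $y$ with slope at least $s$. Repeating this gives a path from $y$ to $\O$ with all slopes at least $s$, which we call an \emph{ascending path}. Also, if $y\notin\O$ has no higher neighbor, then $v$ equals $v(y)$ at all its neighbors. Hence every vertex is joined to $\O$ by a path on which $v$ is nondecreasing.

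The first estimate is linear in the total change of length. Its proof adapts the cut argument behind the no-gain property of resistor networks \cite{Wol}.

\begin{lemma}\label{lem:l1}
Let $v,v'$ be the solutions for two length functions $\ell,\ell'$ on the same graph, and let $L$ be the largest slope of $v$ with respect to $\ell$. Then
\[
\max|v-v'|\leq L\sum_{xy}|\ell(x,y)-\ell'(x,y)|.
\]
\end{lemma}
\begin{proof}
Let $v_p,v_p'$ be the minimizers for $p>2$, and set $z=v_p'-v_p$. The current
\[
I(x,y)=\ell(x,y)^{-p}|v_p(x)-v_p(y)|^{p-2}(v_p(x)-v_p(y))
\]
is divergence free off $\O$, and so is the corresponding current $I'$. Let $0<t<\max z$. The set $\{z>t\}$ is nonempty and misses $\O$, so both currents have zero net flux out of it. Hence some edge with $z(y)\leq t<z(x)$ has $I'(x,y)\leq I(x,y)$. On this edge
\[
v_p'(x)-v_p'(y)\leq(\ell'/\ell)^{p/(p-1)}(v_p(x)-v_p(y)),
\]
and so
\[
z(x)-z(y)\leq\big|(\ell'/\ell)^{p/(p-1)}-1\big|\,|v_p(x)-v_p(y)|.
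\]
The intervals $[z(y),z(x))$ of the edges obtained in this way cover $(0,\max z)$. Thus $\max z$ is at most the sum of the right-hand side over all edges. Letting $p\to\infty$ bounds $v'-v$. Replacing $g$ by $-g$ bounds $v-v'$.
\end{proof}

The second estimate is qualitative, but only requires the metrics to be close. On a finite metric space $(V,\rho)$ write $T^rv(x)=\max\{v(y):\rho(x,y)\leq r\}$.

\begin{definition}
Let $V\supset\O$ be finite. A metric $\rho$ and a function $v$ on $V$ form an \emph{$(A,\delta)$-solution} if the following hold.
\begin{enumerate}
\item[(a)] If $\rho(x,y)\leq s+t$ with $s,t\geq0$, then some $z$ has $\rho(x,z)\leq s$ and $\rho(z,y)\leq t+\delta$.
\item[(b)] The diameter is at most $A$, the function $v$ is $A$-Lipschitz, and $v=g$ on $\O$.
\item[(c)] If $\rho(x,\O)>2r>0$, then $2T^rv(x)\leq v(x)+T^{2r}v(x)+A\delta$, and likewise for $-v$.
\end{enumerate}
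\end{definition}

The restriction of $(D,u)$ to $\X_n$ is a $(C,Cr_n)$-solution. This follows from \eqref{eq:cones} with $R=2r$, after moving points on geodesics to nearby vertices.

The solution of a network with mesh at most $\delta$ is an $(A,\delta)$-solution as soon as (b) holds. For (a), follow a shortest path. For (c), let $\rho(x,y)\leq r$ and suppose $s=(v(y)-v(x))/\rho(x,y)>0$. On a shortest path from $x$ to $y$, take the first $z\neq x$ with $v(z)-v(x)\geq s\rho(x,z)$. The edge into $z$ has slope at least $s$, so this inequality persists along an ascending path from $z$. Just before that path first leaves the ball of radius $2r$ about $x$, it is at distance at least $2r-\delta$ from $x$. Therefore
\[
T^{2r}v(x)-v(x)\geq s(2r-\delta)\geq2(v(y)-v(x))-A\delta.
\]

The next lemma follows the method of Armstrong and Smart \cite{AS}, which was brought to graphs in \cite{BCR1}. We give a proof because we must compare two networks whose metrics need not be close to $D$.

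\begin{lemma}\label{lem:stab}
For each $A$ there is a function $\varepsilon_A$ with $\varepsilon_A(\delta)\to0$ as $\delta\to0$ such that the following holds. If $(\rho,v)$ and $(\rho',v')$ are $(A,\delta)$-solutions on the same set and $|\rho-\rho'|\leq\delta$, then $|v-v'|\leq\varepsilon_A(\delta)$.
\end{lemma}
\begin{proof}
In this proof $C$ depends only on $A$. Subtracting a constant, we may assume $|v|,|v'|\leq A^2$. Fix $r>0$ and $0<\lambda\leq1/(4A^2)$, and let $\delta\leq r/2$. Call $x$ \emph{interior} if $\rho(x,\O)>3r$.

By (a) and (b), increasing a radius by $\delta$ changes the maximum of a solution over a ball by at most $2A\delta$. We may therefore use $\rho$-balls for both functions: each $\phi\in\{v,-v'\}$ satisfies $T^{t+\delta}\phi\leq T^t\phi+C\delta$ everywhere, and $2T^r\phi\leq\phi+T^{2r}\phi+C\delta$ at interior points.

Write $y\sim x$ if $\rho(x,y)\leq r$, and set $S^\pm F(x)=\max_{y\sim x}\pm(F(y)-F(x))$. We have $\min_{y\sim x}T^r\phi(y)\geq\phi(x)$, and (a) gives $\max_{y\sim x}T^r\phi(y)\geq T^{2r}\phi(x)-C\delta$. Hence $U=T^rv$ and $W=-T^r(-v')$ satisfy
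\begin{equation}\label{eq:UW}
S^+U-S^-U\geq-C\delta,\qquad S^+W-S^-W\leq C\delta
\end{equation}
at interior points. Put $\hat U=U+\lambda U^2$. Since $\frac12\leq1+2\lambda U\leq\frac32$,
\[
S^\pm\hat U=(1+2\lambda U)S^\pm U\pm\lambda(S^\pm U)^2.
\]

Let $M=\max(\hat U-W)$, and let $x$ be an interior point with $(\hat U-W)(x)\geq M-\tau$, where $\tau\geq0$. At $x$ we have $S^+\hat U\leq S^+W+\tau$ and $S^-W\leq S^-\hat U+\tau$. With \eqref{eq:UW} this yields
\[
\lambda(S^-U)^2\leq C(\delta+\tau),\qquad S^+W\leq S^-\hat U+\tau+C\delta.
\]
Consequently every $y\sim x$ has $(\hat U-W)(y)\geq M-\tau'$, where
\[
\tau'=C\big(\delta+\tau+\sqrt{(\delta+\tau)/\lambda}\big).
\]

Start at a maximum point with $\tau=0$. By (a), we reach a point that is not interior in at most $2A/r$ steps. There $\hat U-W\leq C(r+\lambda)$, by (b). The number of steps is independent of $\delta$, so the final value of $\tau$ tends to zero with $\delta$. Since $v-v'\leq\hat U-W\leq M$, we obtain $v-v'\leq C(r+\lambda)+o(1)$ as $\delta\to0$, with an error depending only on $A,r,\lambda,\delta$. Now take $r,\lambda$ small, and exchange $v$ and $v'$.
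\end{proof}

\section{Consistency for graph distances}\label{sec:dist}

Let $\kappa=\max_s s\Phi(s)$, attained at $s_0\in(0,2)$. Join distinct $x,y\in\X_n$ when $\sigma_n(x,y)>0$, and define
\[
\bar\ell_n(x,y)=\frac{\kappa h\sqrt{\nu(x)\nu(y)}}{\sigma_n(x,y)},\qquad
\ell_n(x,y)=\frac{\kappa h}{w_n(x,y)}=e^{-(\xi_n(x)+\xi_n(y))/2}\,\bar\ell_n(x,y).
\]
These lengths define networks $\bar\G_n$ and $\G_n$, with metrics $\bar D_n$ and $D_n$. The solution of $\G_n$ is $u_n$. By the definition of $\kappa$,
\begin{equation}\label{eq:edge}
\ell_n(x,y)\geq(d_n(x)d_n(y))^{-\alpha}|x-y|,\qquad\bar\ell_n(x,y)\geq(1-o(1))D(x,y).
\end{equation}

We \emph{trace} a rectifiable curve $\gamma$ as follows. From its initial point, choose successive points on $\gamma$, each the first at distance $s_0h$ from the previous one. Reach the endpoint with at most four straight steps of length at most $h/2$. Then move every point to a nearest vertex. By \eqref{eq:r}, this gives a path within $2h$ of $\gamma$. Its main steps have $\kappa h/\sigma_n=(1+o(1))s_0h$, and its final steps have $\kappa h/\sigma_n\leq\kappa h$. Thus, for a fixed continuous $\psi>0$,
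\begin{equation}\label{eq:trace}
\sum_{\text{steps }xy}\frac{\kappa h\sqrt{\psi(x)\psi(y)}}{\sigma_n(x,y)}\leq\int_\gamma\psi\,ds+o(1),
\end{equation}
uniformly over curves of bounded length.

Paths can avoid weights that are too small. We show this by averaging over a pencil of curves, a standard device in proofs of Poincar\'e inequalities \cite{Sem}.

\begin{lemma}\label{lem:upper}
If \eqref{eq:slow} holds, then $D_n\leq D+o(1)$ on $\X_n\times\X_n$. In particular, the mesh of $\G_n$ tends to zero.
\end{lemma}
\begin{proof}
First let $0<|x-y|\leq1/4$, and fix $\eta\in(0,1/2)$. Let $\zeta$ be uniformly distributed in the unit ball of $(y-x)^\perp$. Let $\gamma_\zeta$ be the broken line from $x$ to $y$ through $\frac12(x+y)+\eta|x-y|\zeta$. Its trace visits each cube at most $C$ times, so \eqref{eq:trace} gives
\[
D_n(x,y)\leq e^\eta\int_{\gamma_\zeta}\nu\,ds+o(1)+Ch\sum_{\substack{Q:\ e_Q^->\eta\\ \dist(Q,\gamma_\zeta)\leq2h}}\exp(e_Q^-).
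\]
At axial distance $t$ from the nearer endpoint, the transverse displacement of $\gamma_\zeta$ is $2\eta t\zeta$. So if $R=\dist(Q,\{x,y\})\geq Ch$, the condition $\dist(Q,\gamma_\zeta)\leq2h$ confines $\zeta$ to a ball of radius $Ch/(\eta R)$. For every $Q$, its probability is therefore at most $C\eta^{1-d}(h/(h+R))^{d-1}$. By \eqref{eq:slow}, the expectation of the last term tends to zero. As $\eta$ is arbitrary,
\[
D_n(x,y)\leq\int_{[x,y]}\nu\,ds+o(1).
\]

By compactness, for each $\eta>0$ any two points are joined by a polygon of $\nu$-length at most $D(x,y)+\eta$, with a bounded number of sides, each of length at most $1/8$. Move its corners to nearest vertices and apply the estimate to each side.
\end{proof}

We say that a path \emph{meets} $Q$ if one of its vertices lies in $Q$.

\begin{lemma}\label{lem:lower}
For every $\eta>0$ and every path $P$ from $x$ to $y$ in $\G_n$,
\[
D(x,y)\leq(1+o(1))e^\eta\ell_n(P)+5\|\nu\|_\infty\,h\sum_{Q\text{ met by }P}\min\{1,(e_Q^+-\eta)_+\},
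\]
where $o(1)$ is independent of $\eta$ and $P$.
\end{lemma}
\begin{proof}
Let $\phi=D(x,\cdot)$ and $\theta_Q=\min\{1,(e_Q^+-\eta)_+\}$, so that $\exp(-e_Q^+)\geq e^{-\eta}(1-\theta_Q)$. Let $I_Q$ be the set of numbers within $2h\|\nu\|_\infty$ of $\phi(Q)$. It is an interval of length at most $5h\|\nu\|_\infty$. Let $\theta(t)$ be the largest $\theta_Q$ among the cubes met by $P$ with $t\in I_Q$, or zero if there are none.

For an edge $zz'$ of $P$, the interval $I$ between $\phi(z)$ and $\phi(z')$ lies in $I_Q$ for the cubes of both $z$ and $z'$. By \eqref{eq:edge},
\[
(1+o(1))e^\eta\ell_n(z,z')\geq\int_I(1-\theta(t))\,dt.
\]
The intervals $I$ cover $[0,D(x,y)]$, and $0\leq\theta\leq1$. Sum over the edges and use $\int\theta\leq\sum|I_Q|\theta_Q$.
\end{proof}

Both lemmas apply to $\bar\G_n$, with $\xi_n$ replaced by zero. Hence
\begin{equation}\label{eq:ideal}
\bar D_n=D+o(1).
\end{equation}
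Suppose next that $B<\infty$. For large $n$ and all $\eta\geq2$ we have $h\,\#\{Q:e_Q^+>\eta\}\leq(B+1)/(\eta-1)$. Lemma \ref{lem:lower} then gives
\begin{equation}\label{eq:modulus}
D\leq\omega(D_n),\qquad\text{where }\ \omega(t)=\inf_{\eta\geq2}\Big\{2e^\eta t+\frac{C(B+1)}{\eta-1}\Big\}\to0\ \text{ as }t\to0.
\end{equation}

Lemma \ref{lem:l1} is of no use when applied directly to $\bar\G_n$ and $\G_n$, because too many edges change in each cube. The next lemma replaces all these changes by a bounded number of shortcuts, whose total gain is controlled by $B$.

\begin{lemma}\label{lem:roads}
Assume \eqref{eq:slow} and $B<\infty$, and fix $\delta>0$. For large $n$ there are pairs $(x_i,y_i)$ of distinct vertices, their number bounded independently of $n$, with the following properties.
\begin{enumerate}
\item[(i)] $D(x_i,y_i)\leq\delta$.
\item[(ii)] Let $\G_n''$ be obtained from $\bar\G_n$ by giving each pair an edge of length $\min\{\bar D_n,D_n\}(x_i,y_i)$. Its metric $D_n''$ satisfies
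\[
D_n-o(1)\leq D_n''\leq D_n+4\delta+o(1).
\]
\item[(iii)] $\displaystyle\limsup_{n\to\infty}\sum_i\big(D(x_i,y_i)-D_n(x_i,y_i)\big)_+\leq5\|\nu\|_\infty B$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, bounds on cardinalities may depend on $\delta$ and $B$ but not on $n$. By Lemma \ref{lem:upper} and \eqref{eq:ideal}, vertices that are adjacent or share a cube are at distance $o(1)$ in both $D_n$ and $\bar D_n$.

1. \emph{Construction.} Let $Y\subset\X_n$ be a maximal $\delta$-separated set for $D$. Choose a shortest path in $\G_n$ between each pair of points of $Y$. We process these paths one at a time, and declare some of their subpaths to be \emph{roads}.

Follow the current path $P$ until it first enters a cube met by a road $H$ from an earlier path. The part of $P$ from that vertex to its last vertex in any cube met by $H$ is a \emph{contact block}. Mark two vertices of $H$ lying in the same cubes as the two ends of this block. Continue in the same way from the next vertex of $P$. The maximal subpaths of $P$ outside the contact blocks become new roads, and we mark their endpoints.

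Each old road gives at most one contact block of $P$. So if there were $k$ roads before, there are at most $2k+1$ afterwards, and the total numbers of roads and marks are bounded. Every road is a shortest path in $\G_n$, and roads from different paths meet no common cube.

Choose $\delta'>0$ with $\omega(\delta')\leq\delta$. Roads have bounded length, and their edges have length $o(1)$. We can thus add boundedly many marks so that consecutive marks on each road are at $D_n$-distance at most $\delta'$. Let $P_i$ be the arcs between consecutive marks, with endpoints $x_i,y_i$ in order. Then (i) follows from \eqref{eq:modulus}.

2. \emph{Proof of} (ii). For two marks on one road we have $D_n''\leq D_n$, by adding up the arcs between them. Since $D_n''\leq\bar D_n$, it follows that $D_n''\leq D_n+o(1)$ between the ends of any contact block. Each chosen path consists of boundedly many roads and contact blocks, joined by single edges. Hence $D_n''\leq D_n+o(1)$ on $Y\times Y$. Every vertex is within $\delta+o(1)$ of a point of $Y$ in both metrics, which proves the upper bound.

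A shortest path in $\G_n''$ uses each special edge at most once. It therefore splits into boundedly many special edges and paths of $\bar\G_n$. Since $D_n\leq\bar D_n+o(1)$, the lower bound follows.

3. \emph{Proof of} (iii). Arcs from the same path $P$ may meet a common cube, so we trim them. Order these arcs along $P$. Suppose $P_i$ enters a cube met by an earlier arc. Let $z$ be its last vertex in such a cube, and delete $z$ and all earlier vertices from $P_i$. The point $x_i$ lies on the shortest path $P$ between $z$ and a vertex in the same cube as $z$. Thus $D_n(x_i,z)=o(1)$, and $D(x_i,z)=o(1)$ by \eqref{eq:modulus}.

No cube is met by two of the trimmed arcs $P_i'$, some of which may be empty. Lemma \ref{lem:lower} gives
\[
D(x_i,y_i)\leq e^\eta D_n(x_i,y_i)+5\|\nu\|_\infty h\sum_{Q\text{ met by }P_i'}(e_Q^+-\eta)_++o(1).
\]
Sum over $i$, let $n\to\infty$, and then let $\eta\to0$. The bound on the number of arcs does not depend on $\eta$, so we obtain (iii).
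\end{proof}

\section{Proof of main results}\label{sec:proof}

\subsection{The error bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $B<\infty$. Fix $\delta>0$ and take $\G_n''$ from Lemma \ref{lem:roads}. Let $\G_n'$ be the same network, except that each special edge has length $\bar D_n(x_i,y_i)$. Its metric is $\bar D_n$. Let $u_n',u_n''$ be the solutions of these networks.

Both networks have mesh at most $\delta+o(1)$. By \eqref{eq:modulus} and Lemma \ref{lem:roads}(ii), distances between labels are bounded below in all our metrics, for large $n$, by a constant independent of $\delta$. So there is $A$, independent of $\delta$, such that
\[
(D,u),\quad(\bar D_n,u_n'),\quad(D_n'',u_n''),\quad(D_n,u_n)
\]
are $(A,5\delta)$-solutions on $\X_n$ for large $n$. Lemma \ref{lem:stab} bounds both $\|u-u_n'\|_n$ and $\|u_n''-u_n\|_n$ by $\varepsilon_A(5\delta)$. The largest slope of $u_n'$ is $\Lambda+o(1)$. Hence Lemma \ref{lem:l1}, \eqref{eq:ideal} and Lemma \ref{lem:roads}(iii) give
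\[
\limsup_{n\to\infty}\|u_n'-u_n''\|_n\leq5\Lambda\|\nu\|_\infty B.
\]
Letting $\delta\to0$ proves \eqref{eq:linear}.

Under the last hypotheses of the theorem, the numbers $e_Q^\pm$ are bounded, so \eqref{eq:counts} gives $B=0$. The sum of $h^d(h+\dist(x,Q))^{1-d}$ over any $N$ cubes is at most $C(h^dN)^{1/d}$, so \eqref{eq:slow} holds too.
\end{proof}

\subsection{The possible limits}

From now on $\X_n^0$ is regular. By \eqref{eq:r}, $nh^d\to\infty$. If a cube contains $k$ vertices, then each of them has degree at least $k/(nh^d)$. So every cube contains at most $Cnh^d$ points of $\X_n^0$. Together with \eqref{eq:r} and the uniform continuity of $\Phi$, this shows that $d_n^0\to f$ uniformly on all of $\T^d$. Therefore
\begin{equation}\label{eq:zeta}
d_n=f+\zeta_n+o(1),\qquad\text{where }\ \zeta_n(x)=\frac1{nh^d}\sum_{z\in Z_n\setminus\X_n^0}\sigma_n(x,z)\geq0.
\end{equation}
When $\alpha>0$ this gives $e_Q^-=o(1)$, so \eqref{eq:slow} and Lemma \ref{lem:upper} hold for every choice of $Z_n$.

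\begin{lemma}\label{lem:plant}
Let $\Gamma$ be a finite union of rectifiable curves of total length $|\Gamma|$, and let $F\geq f$ be continuous. There are sets $Z_n$ with
\[
|Z_n|\leq C\|F-f\|_\infty(|\Gamma|+o(1))\,nh^{d-1}
\]
such that $d_n\leq F+o(1)$ everywhere, $d_n=F+o(1)$ within $2h$ of $\Gamma$, and $d_n=d_n^0$ at distance more than $7h$ from $\Gamma$.
\end{lemma}
\begin{proof}
Let $C_\Phi=\int_{\R^d}\Phi(|z|)\,dz$. Partition $\T^d$ into boxes of side $t_n$, where $n^{-1/d}\ll t_n\ll h$. In each box within $4h$ of $\Gamma$, with center $z$, put $\lfloor nt_n^d(F-f)(z)/C_\Phi\rfloor$ distinct new points. The union $U_n$ of these boxes has volume at most $C(|\Gamma|+o(1))h^{d-1}$. A Riemann sum gives
\[
\zeta_n(x)=\frac{(F-f)(x)}{C_\Phi h^d}\int_{U_n}\sigma_n(x,z)\,dz+o(1),
\]
and the claims follow from \eqref{eq:zeta}.
\end{proof}

To produce a given limit, we insert points along a fine grid. We choose their density so that every node of the grid lies on a nearly steepest path between two labels.

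\begin{proof}[Proof of Theorem \ref{thm:limits}]
1. \emph{Discretizing the target.} Let $v\in\M$ and let $\theta>0$ be small. On each coordinate circle choose a finite set that contains the coordinates of the labels and has all gaps in $[\theta/2,\theta]$. The product of these sets is a grid with node set $Y\supset\O$. Let $\Gamma$ be the union of its lines. Let $\tau>0$ be the largest oscillation of $v$ on a closed grid cell, so $\tau\to0$ as $\theta\to0$.

For $x\in Y$ define
\[
v^-(x)=\max_P\min_{P}v,\qquad v^+(x)=\min_P\max_{P}v,
\]
where $P$ ranges over the node sequences of grid paths from $x$ to $\O$. Both functions equal $g$ on $\O$. For every $t<v(x)$, a curve in $\{v>t\}$ joins $x$ to $\O$, and the edges of the cells it touches contain a grid path from $x$ to $\O$. This and the symmetric argument give
\[
v-\tau\leq v^-\leq v\leq v^+\leq v+\tau.
\]
Let $\hat v:Y\to\R$ minimize $\sum(\hat v(x)-\hat v(y))^2$, summed over grid edges, subject to $v^-\leq\hat v\leq v^+$.

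We claim that every node is joined to $\O$ by a grid path on which $\hat v$ is nondecreasing. Among the nodes reachable by such paths, take one with the largest value $t$, and let $\Pi$ be its component in $\{\hat v=t\}$. All neighbors of $\Pi$ outside $\Pi$ have smaller values. Suppose $\Pi$ misses $\O$. Lowering $\hat v$ slightly on $\Pi$ would decrease the energy, so $v^-(z)=t$ for some $z\in\Pi$. Along an optimal path for $v^-(z)$ we have $\hat v\geq v^-\geq t$. This is impossible at its first node outside $\Pi$, which proves the claim. In the same way, every node is joined to $\O$ by a nonincreasing path.

2. \emph{Choosing the points.} On the $j$th circle, let $\chi_j$ collapse the $\theta/8$-neighborhood of each grid value to that value, and be affine in between. Let $\phi$ be the multilinear interpolant of $\hat v$ composed with $(\chi_1,\dots,\chi_d)$. Then $\phi=g$ on $\O$, and its Euclidean Lipschitz constant is at most $K\min\nu$, where $K=C\tau/\theta$. Within $\theta/8$ of a grid line, $\phi$ depends only on the coordinate along that line.

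On a grid edge $xy$, the function $\phi$ is constant near both ends and affine in between. We can therefore choose a continuous $\psi$ on $\Gamma$ with $0<\psi\leq\nu$, such that $K\psi$ bounds the absolute value of the tangential derivative of $\phi$ and
\begin{equation}\label{eq:tight}
K\int_{[x,y]}\psi\,ds\leq|\hat v(x)-\hat v(y)|+\tau/|Y|\quad\text{on every grid edge}.
\end{equation}
Extend $\psi$ continuously to $\T^d$, keeping $0<\psi\leq\nu$. Apply Lemma \ref{lem:plant} with $F=\psi^{-1/(2\alpha)}\geq f$.

3. \emph{Proof of} (i). Let $xy$ be an edge of $\G_n$. If $x$ or $y$ is within $7h$ of $\Gamma$, then
\[
|\phi(x)-\phi(y)|\leq(K\psi(x)+o(1))|x-y|\quad\text{and}\quad\ell_n(x,y)\geq(\psi(x)-o(1))|x-y|,
\]
by \eqref{eq:edge}. Otherwise the same inequalities hold with $\nu$ in place of $\psi$. So all slopes of $\phi$, and hence all slopes of $u_n$, are at most $K+o(1)$.

Let $x\in Y$ and let $x_n$ be a nearest vertex. Step 1 gives a nonincreasing path from $x$ to a label $o$, and a nondecreasing path from $x$ to a label $o'$, each with at most $|Y|$ edges. Tracing them and using \eqref{eq:trace} and \eqref{eq:tight}, we get
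\[
KD_n(o,x_n)\leq\hat v(x)-g(o)+\tau+o(1),\qquad KD_n(x_n,o')\leq g(o')-\hat v(x)+\tau+o(1).
\]
The slope bound now forces $|u_n(x_n)-\hat v(x)|\leq\tau+o(1)$. By Lemma \ref{lem:upper}, each vertex is within $D_n$-distance $C\theta+o(1)$ of the point $x_n$ for a corner $x$ of its cell. Therefore
\[
\limsup_{n\to\infty}\|u_n-v\|_n\leq C\tau+CK\theta\leq C\tau.
\]
Take $\theta$ small. The remaining assertions of (i) come from Lemma \ref{lem:plant}.

4. \emph{Proof of} (ii). If $v\in\M$, apply (i) with $\eta=1/j$, and let $j=j(n)\to\infty$ slowly enough.

Conversely, suppose $\|u_n-v\|_n\to0$ with $v$ continuous. Then $v=g$ on $\O$. Suppose a component $U$ of $\{v>t\}$ misses $\O$. Choose $x\in U$ and $t<t'<v(x)$, and let $S=\{v\geq t'\}$. The sets $S\cap U$ and $S\setminus U$ are compact and disjoint. Take a path from a vertex nearest to $x$ to $\O$ on which $u_n$ is nondecreasing. For large $n$ it stays in $S$, starts in $S\cap U$ and ends in $S\setminus U$. This is impossible, since its steps have length at most $2h$. Sublevel sets are treated in the same way.

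5. \emph{Proof of} (iii). By (ii) and a diagonal argument, it suffices to approximate $v$ in $L^1$ by elements of $\M$. Theorem \ref{thm:main} with $Z_n=\varnothing$, together with Step 4, shows that $u\in\M$. Hence $u\circ\Psi\in\M$ for every homeomorphism $\Psi$ of $\T^d$ fixing each label. The range of $u$ is $[\min g,\max g]$.

Up to a small $L^1$ error, $v$ equals constants $t_i\in[\min g,\max g]$ on finitely many disjoint closed boxes that avoid $\O$ and fill almost all the volume. Choose distinct points $p_i\notin\O$ with $u(p_i)$ close to $t_i$. Since $d\geq2$, some homeomorphism fixes each label and sends the center of the $i$th box to $p_i$, for every $i$. Precompose it with a homeomorphism that fixes each label and shrinks every box close to its center. For the resulting $\Psi$, the function $u\circ\Psi$ is close to $t_i$ on the whole $i$th box.
\end{proof}

\begin{remark}
Step 3 uses only that $u_n$ minimizes the largest slope. So Theorem \ref{thm:limits}(i) holds for every minimizer of \eqref{eq:lip}, however ties are broken. The construction also needs no knowledge of the points of $X_n$, except to avoid repeating them.
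\end{remark}

\subsection{The thresholds}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $|Z_n|\leq m_n$ and set $\zeta_Q=\sup_Q\zeta_n$. Each inserted point affects at most $C$ cubes, so
\begin{equation}\label{eq:mass}
\sum_Q\zeta_Q\leq\frac{Cm_n}{nh^d}.
\end{equation}

1. \emph{Upper bound for $\alpha>0$.} By \eqref{eq:zeta}, $e_Q^+\leq C\zeta_Q+o(1)$. Hence $B\leq C\beta$. Theorem \ref{thm:main} applies to every sequence $Z_n$, and $\|u_n-u\|_n\leq\max g-\min g$. This gives the upper bound in \eqref{eq:bias}.

2. \emph{Lower bound for $\alpha>0$.} We may assume $\beta>0$. Choose labels with $g(o')-g(o)=\Lambda D(o,o')$, and a minimizing curve $\gamma$ from $o$ to $o'$, parametrized by $D$-length. Then $u(\gamma(s))=g(o)+\Lambda s$. Let $s=c_1\min\{\beta,1\}$ with $c_1$ small. Apply Lemma \ref{lem:plant} to $\Gamma=\gamma([0,s])$ and $F=2^{1/(2\alpha)}f$. For large $n$ this uses at most $Cs\,nh^{d-1}\leq m_n$ points.

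Lemma \ref{lem:lower} gives $D_n\geq D-Cs-o(1)$. So if $c_1$ is small, the largest slope of $u_n$ is at most $\frac32\Lambda$ for large $n$. Let $x_n$ be a vertex nearest to $\gamma(s)$. By \eqref{eq:trace} with $\psi=\nu/2$, we have $D_n(o,x_n)\leq s/2+o(1)$. Therefore
\[
u(x_n)-u_n(x_n)\geq\Lambda s-\tfrac34\Lambda s-o(1).
\]
This proves \eqref{eq:bias}. The equivalence for $\alpha>0$ follows by passing to subsequences.

3. \emph{Upper bound for $\alpha<0$.} Put $a=2|\alpha|$. Now $e_Q^+=o(1)$, so $B=0$. If $e_Q^->\eta$ and $n$ is large, then $\zeta_Q\geq c_\eta$, and so $\exp(e_Q^-)\leq C_\eta\zeta_Q^a$. With $j_Q=1+\dist(x,Q)/h$, the sum in \eqref{eq:slow} is thus at most $C_\eta h\sum_Q\zeta_Q^aj_Q^{1-d}$.

If $a\geq1$, then $\sum\zeta_Q^aj_Q^{1-d}\leq(\sum\zeta_Q)^a$. If $a<1$, H\"older's inequality gives the same bound with the extra factor
\[
\Big(\sum_Qj_Q^{-\frac{d-1}{1-a}}\Big)^{1-a}\leq C\begin{cases}
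1,&\text{if }a>1/d,\\
(\log\frac1h)^{1-1/d},&\text{if }a=1/d,\\
h^{ad-1},&\text{if }a<1/d.
\end{cases}
\]
In every case, \eqref{eq:mass} bounds the sum in \eqref{eq:slow} by $C_\eta(m_n/b_n)^a$. If $m_n/b_n\to0$, Theorem \ref{thm:main} yields $E_n(m_n)\to0$.

4. \emph{Lower bound for $\alpha<0$.} Suppose that $E_n(m_n)\to0$, although $m_n\geq\beta b_n$ along a subsequence for some $\beta>0$. Fix a segment that avoids $\O$ and at whose ends $u$ takes different values. Let $\varrho>0$ be small, and consider any $Z_n$ within $2\varrho$ of $\O$ with $|Z_n|\leq m_n$.

The degrees near the segment are unchanged, so its trace has length at most $C$ in $\G_n$. Since $\|u_n-u\|_n\to0$, some edge of the trace has slope at least $c$, where $c$ is independent of $\varrho$. An ascending path from that edge ends at a label $o$. Let $P$ be its final part, starting from its last vertex $z$ with $|z-o|>\varrho$. Then
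\begin{equation}\label{eq:barrier}
\ell_n(P)\leq C(g(o)-u_n(z))\leq C\varrho+o(1).
\end{equation}
We contradict this by placing at most $m_n/|\O|$ points near each label.

If $a>1/d$, divide the points evenly among the cubes within $2h$ of the label. Both ends of the last edge of $P$ have degree at least $cm_n/(nh^d)$. Hence
\[
\ell_n(P)\geq ch\big(m_n/(nh^d)\big)^a\geq c\beta^a.
\]

If $a<1/d$, divide them evenly among the cubes within $\varrho+2h$ of the label. All vertices of $P$ have degree at least $c\beta\varrho^{-d}$. By \eqref{eq:edge}, $\ell_n(P)\geq c\beta^a\varrho^{1-ad}$.

If $a=1/d$, let $\lambda=c_2\beta(\log\frac1h)^{-d}$. Put $\lceil\lambda n(1+\dist(o,Q)/h)^{-d}\rceil$ points in each cube within $2\sqrt h$ of the label $o$. This takes at most $C\lambda n\log\frac1h+Ch^{-d/2}$ points, which is within the budget if $c_2$ is small and $n$ is large. A vertex $x$ in these cubes has degree at least $\lambda(h+|x-o|)^{-d}$. By \eqref{eq:edge} and the inequality $|\log s-\log t|\leq|s-t|/\sqrt{st}$, the edges between such vertices satisfy
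\[
\ell_n(x,y)\geq\lambda^{1/d}\big|\log(h+|x-o|)-\log(h+|y-o|)\big|.
\]
Sum this along $P$, starting from its last vertex at distance more than $\sqrt h$ from $o$. We obtain $\ell_n(P)\geq\frac12\lambda^{1/d}\log\frac1h\geq c\beta^{1/d}$.

In all three cases \eqref{eq:barrier} fails when $\varrho$ is small enough.
\end{proof}

\section{Conclusions}\label{sec:conc}

Self-tuning weights with $\alpha>0$ make Lipschitz learning respond to more than the limiting distribution of the data. For regular data, the continuum limit survives the insertion of $o(nh^{d-1})$ points. At the scale $nh^{d-1}$ the worst error grows linearly with the number of points until it is of order one, and above that scale every continuous extension of the labels that obeys the maximum principle can occur. For $\alpha<0$ the threshold is attained by points placed near the labels, and it changes form at $\alpha=-1/(2d)$.

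We have not identified the best constants in \eqref{eq:bias}, and our bounds give no rate in $n$. For $\alpha<0$ we found the threshold, but not the set of limits beyond it.

\end{document}
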